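# The capacity region of degraded classical-quantum broadcast channels is uncomputable at a fixed size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superposition coding gives the capacity region of a degraded classical-quantum broadcast channel when the stronger receiver's states commute. We show that without this hypothesis the region is uncomputable, even for channels of one fixed size. There are an input alphabet and two output dimensions for which no algorithm, given a degraded channel with rational entries and an accuracy, approximates the capacity region to that accuracy. Hence no finite-letter entropy formula with bounded classical or quantum auxiliary systems describes the region, however the bounds depend on the size of the channel. The fixed size is large, and we do not optimize it. The proof rests on the undecidability theorem of Bowen, Chapman and Vidick for tailored games. We also show that the known outer bound with a quantum auxiliary system is not always achievable.

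---

In a broadcast channel, Alice sends messages to Bob and Charlie through a single input. The channel is *degraded* if Bob can simulate Charlie's output. For classical degraded channels, the work of Cover [1], Bergmans [2] and Gallager [3] identifies the capacity region as the set of rate pairs with

$$R_B\le I(X;B|T),\qquad R_C\le I(T;C) \tag{1}$$

for some $p(t,x)$. The alphabet of $T$ can be bounded, so the region can be computed to any accuracy.

Yard, Hayden and Devetak [4] proved that (1) remains achievable when the outputs are quantum, and that it is optimal when Bob's states commute. For general degraded channels their converse requires a quantum $T$. They asked whether such outer bounds are achievable and whether $T$ can be made classical. Optimality of superposition coding has since been proved for Hadamard broadcast channels [5] and for the pure-loss bosonic channel [6], and a strong converse bound is known [7]. Beigi and Gohari [8] showed that quantum auxiliary systems can be more powerful than classical ones. For classical channels that are not degraded, Marton's inner bound is now known to be suboptimal [9], and there is a single-letter characterization with unbounded auxiliary alphabets [10].

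We prove that, for degraded channels with quantum outputs, no formula with bounded auxiliary systems can replace (1). The reason is that the capacity region is uncomputable on channels of one fixed size. Fixing the size matters here. Uncomputability over channels of growing size would still allow a separate formula for each size.

The closest earlier result we know is Xiao's proof that the quantum capacity is uncomputable [11], in which the dimensions are part of the input. That proof also encodes tests on permutations in the entropies of sampled outputs of classical-input channels. Uncomputable capacities in other models are discussed in [12]. At constant size, Fu, Miller and Slofstra [13] proved that exact membership in sets of quantum correlations is undecidable. Our source of undecidability is the refinement [14], [15] of $\mathrm{MIP}^*=\mathrm{RE}$ [16].

In Section II we state the main theorem and construct the channels. Our codes are repetition codes whose pattern is a representation of a free group, and the converse recovers a representation from any equally good sequence of codes. In Section III we encode the halting problem in one fixed set of relations and one integer parameter. Section IV treats the outer bound with a quantum $T$. The main estimate for the converse is proved in the Appendix.

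## I. Preliminaries

### A. Degraded broadcast channels

Logarithms are natural. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms, and $|\cdot|$ for the Euclidean norm of a vector.

A classical-quantum (cq) broadcast channel $W$ is a finite family of states $\{\rho_x^{BC}\}_{x\in\mathcal X}$. Its *size* is $(|\mathcal X|,|B|,|C|)$. It is *degraded* if $\rho_x^C=\mathcal M(\rho_x^B)$ for some channel $\mathcal M$. It is *rational* if its entries have rational real and imaginary parts.

On a degraded channel Bob can decode whatever Charlie can, so we count any common message in $R_C$. The capacity region $\mathcal C(W)$ is the closed set of achievable pairs $(R_B,R_C)$. The following is contained in Theorem 1 of [4] and the proof of Theorem 2 there.

**Proposition 1** ([4]). *For degraded $W$, the region $\mathcal C(W)$ is the closure of the set of nonnegative pairs with*
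$$nR_B\le I(X^n;B^n|T),\qquad nR_C\le I(T;C^n)$$
*for some $n$ and some finite classical $T$.*

By the continuity bound of Leung and Smith [17], these quantities, divided by $n$, are continuous in $W$ uniformly in $n$. Thus $\mathcal C(W)$ is continuous in $W$, with a computable modulus.

**Lemma 1.** *Let $W$ be degraded, let $X^n$ have any distribution, and let $\bar\rho$ be the average of the states of $C_1,\dots,C_n$. Then*
$$\Big(\tfrac1n I(X^n;B^n),\ H(\bar\rho)-\tfrac1nH(C^n)\Big)\in\mathcal C(W).$$

*Proof.* Concatenate $l$ independent copies of $X^n$ and apply a uniformly random permutation $T$ to the positions. The resulting distribution is uniform on each type class, and its type converges in probability to the average marginal $\bar p$. Its relative entropy from $\bar p^{\otimes ln}$ is therefore $o(l)$. By data processing, $H(C^{ln})=lnH(\bar\rho)-o(l)$. Apply Proposition 1. ∎

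**Lemma 2.** *Let $\omega_1,\dots,\omega_N$ be independent functions of $X$, and let $E$ be a quantum system prepared from $X$. Let $S$ be a random set, independent of $XE$, containing each index with probability at most $\alpha$. Then $I(S\omega_S;E)\le\alpha I(X;E)$.*

*Proof.* For $A\subseteq\{1,\dots,i-1\}$, independence gives $I(\omega_i;E|\omega_A)\le I(\omega_i;E|\omega_{<i})$. Expand $I(\omega_S;E|S)$ by the chain rule and use this bound on each term. ∎

### B. Coherent states

Write $|z\rangle$ for the coherent state with amplitude $z\in\mathbb C^N$. For Hermitian $M$, let $\widehat M=\sum M_{ab}\hat a_a^\dagger\hat a_b$. We use the standard identities

$$|\langle z|z'\rangle|^2=e^{-|z-z'|^2},\quad \langle z|\widehat M|z\rangle=z^\dagger Mz,\quad \langle z|e^{\widehat M}|z'\rangle=\langle z|z'\rangle e^{z^\dagger(e^M-1)z'},$$

together with $\operatorname{Tr}e^{\widehat M}=1/\det(1-e^M)$ for $M<0$. Put $\sigma(p)=p\log(e/p)$.

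**Lemma 3.** *Let $\rho=\mathbb E|z\rangle\langle z|$, where $z\in\mathbb C^N$ takes finitely many values, and let $z'$ be an independent copy of $z$. For every Hermitian $M$,*

$$H(\rho)\ge 2\,\mathbb E z^\dagger Mz-\log\mathbb E\exp\big(-|z-z'|^2+2\operatorname{Re}z^\dagger(e^M-1)z'\big). \tag{2}$$

*Suppose also that $z=\sqrt p\,Z$, where $p\le1/10$ and $Z$ has entries of modulus one. Let $\Gamma=\mathbb EZZ^\dagger$. If $\|M\|\le1$, then*

$$H(\rho)\le N\sigma(p)-p\operatorname{Tr}(\Gamma M-e^M+1)+O(p^2)N. \tag{3}$$

*Proof.* Diagonalize $\rho=\sum_k\lambda_k|k\rangle\langle k|$. Dropping off-diagonal terms and using Jensen's inequality twice,
$$\operatorname{Tr}\rho e^{\widehat M}\rho e^{\widehat M}\ge\sum_k\lambda_k^2e^{2\langle k|\widehat M|k\rangle}\ge\exp\big(2\operatorname{Tr}\rho\widehat M-H(\rho)\big).$$
This is (2). For (3), the Gibbs variational inequality for the matrix $M+\log p$ gives
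$$H(\rho)\le-p\operatorname{Tr}\Gamma(M+\log p)-\log\det(1-pe^M),$$
and we expand the last term. ∎

A *pulse* of intensity $p$ and phase $z\in\{(\pm1\pm i)/\sqrt2\}$ is the state $|\sqrt p\,z\rangle$. The four pulses span a four-dimensional space, which we take as the output system. For a uniform phase $z$, the entropies of one or two pulses are, up to $O(p^2\log(1/p))$,

$$z:\ \sigma(p),\qquad (z,\pm z):\ \sigma(2p),\qquad (z,\pm\bar z):\ 2\sigma(p). \tag{4}$$

Indeed, the Gram matrices are circulant. The three spectra are the laws modulo 4 of $\nu$, $\nu+\nu'$ and $\nu-\nu'$, where $\nu,\nu'$ are independent Poisson variables of mean $p$.

### C. Representations and traces

By an *ultraproduct* we mean a tracial ultraproduct of finite-dimensional tracial von Neumann algebras. We denote its faithful normalized trace by $\tau$. We use two standard facts. A nonzero corner of an ultraproduct is again an ultraproduct, and a finite projective measurement in an ultraproduct lifts to projective measurements in the finite-dimensional algebras.

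A *presentation* consists of a free group $F$ with finite basis $\mathcal G$, a finite set of relations $\mathcal R\subset\mathbb Q[F]$, and two elements $a,b\in\mathbb Q[F]$. For a positive integer $m$, put
$$\ell_m=1-2ma+m^2b.$$

- We call $m$ *solvable* if $F$ has a representation $\pi$ by signed permutation matrices such that $\pi$ annihilates $\mathcal R$, $\operatorname{Tr}\pi(\ell_m)=0$, and $\pi(s)$ has zero diagonal for each $s\in\mathcal G$.
- We call $m$ *weakly solvable* if $F$ has a unitary representation $\pi$ in an ultraproduct such that $\pi$ annihilates $\mathcal R$ and $\tau(\pi(\ell_m))\le0$.

## II. Uncomputability at a fixed size

Our main result is the following.

**Theorem 1.** *There is a size $\mathbf s$ for which the set*
$$\{(W,R):\ W\text{ rational and degraded of size }\mathbf s,\ \ R\in\mathbb Q_{\ge0}^2\setminus\mathcal C(W)\}$$
*is not recursively enumerable. In particular, no algorithm, given such a $W$ and a rational $\delta>0$, approximates $\mathcal C(W)$ to within Hausdorff distance $\delta$.*

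The accuracy must be part of the input, since for a fixed size and a fixed $\delta$ continuity reduces the problem to a finite table. The entries of $W$ are also part of the input. We do not claim that any single channel has an uncomputable region.

To state the consequence for capacity formulas, define a *bounded formula* for a given size as follows. It has finitely many real variables ranging over a compact rational box, and finitely many conditions $\Phi_i\ge0$. Each $\Phi_i$ is a computable continuous function of these variables, the rates and the entries of $W$. The formula describes the rate pairs for which the conditions can be met.

This covers entropy formulas involving any fixed number of channel uses and any classical or quantum auxiliary systems of bounded dimension. Markov conditions, stationarity conditions and convex hulls are all allowed.

**Corollary 1.** *No bounded formula describes $\mathcal C(W)$ for all degraded channels of size $\mathbf s$. Moreover, there is no computable function $n(\delta)$ such that the $n(\delta)$-letter region in Proposition 1 is within $\delta$ of $\mathcal C(W)$ for all these channels.*

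*Proof.* A pair fails a bounded formula exactly when the maximum over the box of $\min_i\Phi_i$ is negative. That maximum is computable, so the failing pairs can be enumerated. For the second claim, each $n$-letter region is computable by the usual cardinality bound on $T$. ∎

Degraded channels are less noisy and more capable, and their capacity region with degraded message sets is $\mathcal C(W)$. Theorem 1 and its corollary therefore apply to these three settings of [4, Section II-C] as well.

Theorem 1 follows from the next two theorems. The first is proved in this section and the second in Section III.

**Theorem 2.** *Fix a presentation. There are degraded cq channels $W_{m,\epsilon}$, positive rate pairs $R(\epsilon)$ and rational numbers $\epsilon_0(m)>0$, all computable from $m$ and the rational parameter $\epsilon\le\epsilon_0(m)$, with the following properties.*

1. *The size of $W_{m,\epsilon}$ depends on neither $m$ nor $\epsilon$.*
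2. *If $m$ is solvable, then $R(\epsilon)\in\mathcal C(W_{m,\epsilon})$ for every $\epsilon\le\epsilon_0(m)$.*
3. *If $R(\epsilon)\in\mathcal C(W_{m,\epsilon})$ for arbitrarily small $\epsilon$, then $m$ is weakly solvable.*

**Theorem 3.** *There are a presentation and a computable sequence $m_1,m_2,\dots$ such that $m_j$ is solvable if the $j$th Turing machine halts, and is not weakly solvable otherwise.*

**Proof of Theorem 1.** Apply Theorem 2 to the presentation of Theorem 3, and let $\mathbf s$ be the resulting size. In the construction below, Bob's state is a tensor product containing a copy of Charlie's state. Rational approximation of the factors therefore preserves degradedness.

Suppose the set in Theorem 1 were enumerable. Given $j$, consider all rational $\epsilon\le\epsilon_0(m_j)$ and all small rational $\delta>0$. For each choice, compute a rational degraded $W'$ whose region is within $\delta$ of $\mathcal C(W_{m_j,\epsilon})$. Compute also a rational pair $R'$ lying between $2\delta$ and $3\delta$ below $R(\epsilon)$ in each coordinate.

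If machine $j$ halts, then $R'\in\mathcal C(W')$ for every choice. If it does not, then $R(\epsilon)$ lies outside the closed set $\mathcal C(W_{m_j,\epsilon})$ for some $\epsilon$, so $R'\notin\mathcal C(W')$ for small $\delta$. Waiting for one of the pairs $(W',R')$ to appear would thus enumerate the machines that never halt, which is impossible. ∎

### A. The channels

Let $r=|\mathcal G|$ and $\mathcal K=\mathcal G\times\{1,2\}$, and fix $k_0\in\mathcal K$. Let $\Omega\subset F$ be a ball of radius at least one containing the supports of $a$, $b$ and all the relations. Put $d=|\Omega||\mathcal K|$. An input letter consists of $d$ signs
$$x=(x_{u,k})_{u\in\Omega,\,k\in\mathcal K}$$
and one extra bit.

Write $f_u$ for the coefficients of $f\in\mathbb Q[F]$. Call $x$ *legal* if $\sum_uf_ux_{u,k_0}=0$ for every $f\in\mathcal R$. Set
$$\ell(x)=\sum_u(\ell_m)_u\,x_{u,k_0}x_{1,k_0}.$$

A *test* is a tuple $(u,v,k;u',v',k')$ with $u,v,u',v'\in\Omega$, $k\ne k'$ and $uv^{-1}=u'v'^{-1}$. Its two phases are

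$$\frac{x_{u,k}+ix_{u',k'}}{\sqrt2},\qquad\frac{x_{v,k}-ix_{v',k'}}{\sqrt2}. \tag{5}$$

Number the tests $1,\dots,J$ and put

$$w=\epsilon^{12J+5},\quad\alpha_j=\epsilon^{3j},\quad p_j=w\epsilon^{-6j-2},\quad\eta=\epsilon^{6J+3},\quad p=\eta^{10}.$$

These choices give, for $i<j\le J$ and $l\le J$,

$$\alpha_l^2p_l=w/\epsilon^2,\qquad \alpha_j\alpha_ip_i,\ \ \eta\alpha_lp_l,\ \ p_l^2,\ \ \eta^2\ \le\ \epsilon w. \tag{6}$$

Charlie receives $2r$ pulses of intensity $p$, with phases
$$\frac{x_{u,(s,1)}+ix_{u,(s,2)}}{\sqrt2},\qquad s\in\mathcal G,\quad u\in\{1,s\}.$$

Bob receives the following systems. Given the input, all outputs are in a product state, and all erasures are independent and flagged.

- For $1\le j\le J$, the system $B_j$ holds two pulses of intensity $p_j$ with the phases (5) of test $j$. Each arrives with probability $\alpha_j$.
- The system $B_{J+1}$ holds the $d$ signs in classical form. Each arrives with probability $\eta$.
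- The system $B_0$ holds the extra bit, sent through a binary symmetric channel of capacity $\kappa(x)$. Here $\kappa(x)=\frac12-w\ell(x)$ if $x$ is legal, and $\kappa(x)=0$ otherwise.
- The last system is a copy of Charlie's state.

This defines $W_{m,\epsilon}$. It is degraded by a partial trace, and its size depends only on the presentation. We require $\epsilon_0(m)$ to be small enough that $w|\ell(x)|\le1/10$ for all $x$. Finally, put

$$b_\epsilon=\tfrac12+d\eta\log2+2\sum_{j=1}^J\alpha_j\sigma(p_j),\qquad R(\epsilon)=\big(b_\epsilon-\sqrt\epsilon\,w,\ (2r\log2-\epsilon)p\big).$$

For a block of $n$ letters, $X\in\{\pm1\}^{dn}$ denotes all the signs. We write $X_{u,k}\in\{\pm1\}^n$ for those with label $(u,k)$, and $X_i$ for those in letter $i$. Implied constants never depend on $n$ or $\epsilon$.

### B. Coding theorem

**Proof of Theorem 2** (Coding theorem). Let the representation $\pi$ on $\mathbb R^n$ show that $m$ is solvable. Take independent uniform vectors $\xi_k\in\{\pm1\}^n$ and set
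$$X_{u,k}=\pi(u)\xi_k.$$
Take the extra bits independent and uniform. We evaluate the rates in Lemma 1. In this subsection the implied constants depend only on the presentation.

Every letter is legal, because $\pi$ annihilates $\mathcal R$. Also $\sum_i\mathbb E\ell(X_i)=\operatorname{Tr}\pi(\ell_m)=0$. The output $B_0^n$ is uniform and independent of the other outputs, so it contributes exactly $n/2$ to Bob's information.

Consider test $j$. Its first phases form a vector $Z$ with independent uniform entries. Since $vu^{-1}=v'u'^{-1}$, its second phases form the vector $\pi(vu^{-1})\bar Z$. The $2n$ pulses thus split into $n$ independent pairs with phases $(z,\pm\bar z)$. By (4) and (6),
$$I(X;B_j^n)=2n\alpha_j\sigma(p_j)+O(\epsilon w\log\tfrac1\epsilon)n.$$
Each entry of each $\xi_k$ occurs $|\Omega|$ times in $X$, so
$$I(X;B_{J+1}^n)=nd\eta\log2-O(\eta^2)n.$$

Because the outputs are in a product state given $X$,
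$$I(X;B_1^n\cdots B_{J+1}^n)=\sum_{j=1}^{J+1}\big[I(X;B_j^n)-I(B_j^n;B_1^n\cdots B_{j-1}^n)\big].$$
We bound the subtracted terms with Lemma 2. For $j\le J$, use the entries of $Z$, each of which is exposed with probability at most $2\alpha_j$. For $j=J+1$, use the entries of the $\xi_k$, each of which is exposed with probability at most $|\Omega|\eta$.

Since $I(X;B_i^n)=O(\alpha_ip_i\log\frac1\epsilon)n$ for $1\le i\le J$, (6) shows that every subtracted term is $O(\epsilon w\log\frac1\epsilon)n$. Bob's rate is therefore at least $b_\epsilon-O(\epsilon w\log\frac1\epsilon)$.

Since each $\pi(s)$ has zero diagonal, Charlie's $2r$ phases within one letter are independent and uniform. Over the whole block, his pulses form $rn$ independent pairs with phases $(z,\pm z)$. By (4), his rate is
$$2r\sigma(p)-r\sigma(2p)+O(p^2\log\tfrac1p)=2rp\log2+O(p^2\log\tfrac1p).$$
Both rates exceed those of $R(\epsilon)$ once $\epsilon$ is below a constant. We take $\epsilon_0(m)$ below this constant. ∎

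### C. Converse theorem

We need a lower bound on Charlie's entropy in terms of the covariance of the input, uniform in the blocklength. Higher-order correlations prevent such a bound from holding in general. The next lemma removes their effect by conditioning on a variable that carries little information. It is proved in the Appendix.

**Lemma 4.** *Let $X\in\{\pm1\}^N$ and $L\ge1$. There is a finite random variable $U$ with the following properties, where $\mu$ and $K$ denote the mean and covariance of $X$ given $U$. First,*

$$I(U;X)\le\mathbb E|\mu|^2/L+N/L^2. \tag{7}$$

*Second, condition on any value of $U$, and let $X'$ be an independent copy of $X$. For every $h\in\mathbb R^N$, every orthogonal projection $\Pi$ and every $0<t\le1/2$,*

$$\log\mathbb Ee^{\langle h,X-\mu\rangle}\le L|h|^2/4, \tag{8}$$

$$\log\mathbb Ee^{t\langle X-\mu,\,\Pi(X'-\mu)\rangle}\le\frac{t^2}2\|\Pi K\Pi\|_2^2+O\big(L^4t^3\log\tfrac1t\big)N. \tag{9}$$

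*The implied constant is absolute.*

**Proof of Theorem 2** (Converse). Fix $m$, on which the implied constants may now depend. Suppose that $R(\epsilon)$ is achievable. Proposition 1 gives a blocklength $n$ and an auxiliary variable $T$ such that Bob's information given $T$ is at least $n(b_\epsilon-2\sqrt\epsilon\,w)$ and

$$I(T;C^n)\ge n(2r\log2-2\epsilon)p. \tag{10}$$

For each value of $T$, apply Lemma 4 with $L=4/\eta$, generating $U$ from $(T,X)$ alone. Let $\mu$ and $K$ be the mean and covariance of $X$ given $(T,U)$. Let $\Gamma_j$ be the conditional second-moment matrix of the $2n$ phases of test $j$.

*Step 1: Bob's rate.* By (7), conditioning on $U$ lowers Bob's information by at most
$$\tfrac\eta4\mathbb E|\mu|^2+O(\epsilon w)n.$$
Given $(T,U)$, his information is at most the sum of the informations in his separate outputs. We bound these in turn.

Let $\nu$ be the number of illegal letters. The output $B_0^n$ contributes at most the conditional expectation of
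$$\sum_i\kappa(X_i)\le\frac n2-w\sum_i\ell(X_i)-\frac25\nu.$$
By Pinsker's inequality, $B_{J+1}^n$ contributes at most $\eta(dn\log2-|\mu|^2/2)$. The copy of $C^n$ contributes $O(\epsilon w)n$.

For test $j$, let $M$ be the matrix $\frac12\epsilon^{3/2}\operatorname{sgn}(\Gamma_j-1)$ with its diagonal set to zero. Since $\Gamma_j-1$ has zero diagonal,
$$\|M\|\le1,\qquad\operatorname{Tr}\Gamma_jM=\tfrac12\epsilon^{3/2}\|\Gamma_j-1\|_1,\qquad\|M\|_2^2\le\epsilon^3n/2.$$
For each set $S$ of arriving pulses, apply (3) with the principal submatrix $M_S$. It is traceless, so $\operatorname{Tr}(e^{M_S}-1)\le\|M_S\|_2^2$. Each off-diagonal entry survives with probability $\alpha_j^2$. Averaging over $S$ and using (6), the test contributes at most
$$2n\alpha_j\sigma(p_j)-\frac{w}{2\sqrt\epsilon}\|\Gamma_j-1\|_1+O(\epsilon w)n.$$

Comparing the total with Bob's assumed information gives
$$\mathbb E\Big[w\sum_i\ell(X_i)+\frac25\nu+\frac\eta4|\mu|^2+\frac{w}{2\sqrt\epsilon}\sum_j\|\Gamma_j-1\|_1\Big]\le O(\sqrt\epsilon\,w)n.$$
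Put $\zeta=|\mu|^2+\sum_j\|\Gamma_j-1\|_1$. Since $\ell$ is bounded, it follows that

$$\mathbb E\sum_i\ell(X_i)\le O(\sqrt\epsilon)n,\qquad\mathbb E\nu=O(w)n,\qquad\mathbb E\zeta=O(\sqrt\epsilon)n. \tag{11}$$

*Step 2: the covariance.* Fix a value of $(T,U)$. View $K$ as a matrix of $n\times n$ blocks indexed by the labels $(u,k)$. It differs from the second-moment matrix of $X$ by $|\mu|^2$ in trace norm. In this step, $\approx$ means equality up to $O(\zeta)$ in trace norm.

For the test $(u,u,k;u',u',k')$, the matrix $\Gamma_j$ is unitarily equivalent to the second-moment matrix of $(X_{u,k},X_{u',k'})$. Hence the diagonal blocks of $K$ are $\approx1$, and the blocks with $k\ne k'$ are $\approx0$. For a general test, the real part of the off-diagonal block of $\Gamma_j$ gives
$$K_{(u,k),(v,k)}\approx K_{(u',k'),(v',k')}.$$
Passing through a second index extends this to $k=k'$.

Write $K=\widetilde K+K_1$, where $K_1$ is the spectral part with eigenvalues above $2d$. The pinching inequality bounds $K$ by $d$ times its block diagonal. Thus $K\le d(1+E)$ for some $E\ge0$ with trace $O(\zeta)$, and
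$$\operatorname{Tr}K_1\le d\operatorname{rank}K_1+O(\zeta)\le\tfrac12\operatorname{Tr}K_1+O(\zeta).$$
So $K_1$ has trace and rank $O(\zeta)$. Choosing one block $A(g)$ of $\widetilde K$ for each $g\in\Omega\Omega^{-1}$, we obtain

$$0\le\widetilde K\le2d,\qquad\widetilde K_{(u,k),(v,k')}\approx\delta_{kk'}A(uv^{-1}),\qquad A(1)\approx1. \tag{12}$$

*Step 3: Charlie's rate.* Keep $(T,U)$ fixed. A subscript $C$ denotes restriction to Charlie's $4rn$ signs. His phases identify this coordinate space with $\mathbb C^{2rn}$. By (12),
$$\|\widetilde K_C\|_2^2=4rn+4\sum_{s\in\mathcal G}\|A(s)\|_2^2+O(\zeta).$$
Let $\Pi$ project onto the largest complex subspace of $\ker(K_1)_C$. Its real codimension in Charlie's coordinates is at most $2\operatorname{rank}K_1$. Therefore
$$\operatorname{Tr}\Pi K\ge4rn-O(\zeta),\qquad\|\Pi K\Pi\|_2\le\|\widetilde K_C\|_2.$$

A displacement does not change entropy, so we may apply (2) with
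$$z=\sqrt{p/2}\,(X_C-\mu_C),\qquad M=\beta\Pi,\qquad e^{2\beta}=1/(2p).$$
Put $\theta=p(e^\beta-1)$, so that $\theta^2\le p/2$. Then
$$H(C^n)\ge\beta p\operatorname{Tr}\Pi K+4rnp-\log\mathbb E\exp\big(p\langle X_C,X_C'\rangle+\theta\langle X-\mu,\Pi(X'-\mu)\rangle\big).$$

Applying (8) once to each copy gives $\log\mathbb Ee^{t\langle X_C,X'_C\rangle}\le t|\mu|^2+O(Lt^2)n$ for $t>0$. We use Hölder's inequality with exponents $1+1/\epsilon$ and $1+\epsilon$, and bound the second factor by (9). Both $Lp/\epsilon$ and $L^4\sqrt p\log(1/p)$ are $O(\epsilon)$. The logarithm above is therefore at most
$$p|\mu|^2+\tfrac p4\|\widetilde K_C\|_2^2+O(\epsilon p)n.$$
Substituting, we find for each value of $(T,U)$ that
$$H(C^n)\ge rn\sigma(2p)+p\sum_s\big(n-\|A(s)\|_2^2\big)-O\big(\zeta\log\tfrac1\epsilon+\epsilon n\big)p.$$

On the other hand, (3) with $M=0$ bounds the unconditional entropy by $2rn\sigma(p)+O(p^2)n$. With (10), this gives $H(C^n|TU)\le rn\sigma(2p)+O(\epsilon p)n$. Using (11), we conclude that

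$$\mathbb E\sum_{s\in\mathcal G}\big(n-\|A(s)\|_2^2\big)\le O\big(\sqrt\epsilon\log\tfrac1\epsilon\big)n. \tag{13}$$

*Step 4: the limit.* For each $\epsilon$, take the algebra of $n\times n$ matrix functions of $(T,U)$ with trace $\frac1n\mathbb E\operatorname{Tr}$. Form an ultraproduct along a sequence $\epsilon\to0$.

By (11) and (12), the matrices $A(g)$ define elements such that $A(1)=1$ and $[A(uv^{-1})]_{u,v\in\Omega}$ is positive. Each $A(s)$ is then a contraction, and (13) forces it to be unitary. Let $\pi$ be the representation of $F$ with $\pi(s)=A(s)$.

Factor $A(uv^{-1})=y_uy_v^*$, where the $y_u$ are row vectors over the ultraproduct. If $s\in\mathcal G\cup\mathcal G^{-1}$ and $u,su\in\Omega$, then
$$(y_{su}-\pi(s)y_u)(y_{su}-\pi(s)y_u)^*=1-\pi(s)\pi(s)^*=0.$$
By induction on word length, $y_u=\pi(u)y_1$. Hence $A(uv^{-1})=\pi(uv^{-1})$.

For $f\in\mathcal R$, the function $(\sum_uf_ux_{u,k_0})^2$ is bounded and vanishes on legal letters. By (11), its expected average over the block tends to zero. By Step 2, the same average tends to $\tau(\pi(f)\pi(f)^*)$. Thus $\pi(f)=0$. In the same way, the first bound in (11) gives $\tau(\pi(\ell_m))\le0$. So $m$ is weakly solvable. ∎

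## III. One presentation for all machines

In a *tailored game* [15], each question has its own Boolean variables, some of which are called readable. An answer assigns values to these variables. For each pair of questions asked, the referee checks a set of affine equations over $\mathbb F_2$. That set may depend on the values of the readable variables.

A *synchronous strategy* assigns a finite-dimensional projective measurement to each question. The probability of a pair of answers is the normalized trace of the product of their projections. We use the main theorem of Bowen, Chapman and Vidick.

**Proposition 2** ([14]). *From a Turing machine one can compute a tailored game with the following properties.*

- *If the machine halts, there is a perfect synchronous strategy in which each variable is a signed permutation involution, the readable variables are diagonal, and the variables of any two questions asked together commute.*
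- *If the machine does not halt, every synchronous strategy wins with probability at most $1/2$.*

### A. Systems of gates

A *gate* is one of the following equations between self-adjoint unitaries:
$$gg'=g'',\qquad g'=-g,\qquad2g''=1+g+g'-gg'.$$
With $-1$ read as true, these are XOR, NOT and AND. A *system* has finitely many unknowns $g_0,g_1,\dots$. Its equations are gates on consecutive triples $(g_x,g_{x+1},g_{x+2})$ and equalities $g_x=g_{x'}$.

**Lemma 5.** *One can compute a system $\mathcal S_j$ from $j$ that has a solution in signed permutation matrices if machine $j$ halts, and has no solution in any ultraproduct otherwise.*

*Proof.* Begin with the variables of the game in Proposition 2. An XOR gate with a new output forces its inputs to commute. We impose this on all variables of each pair of questions asked.

Now fix such a pair, an assignment to its readable variables, and one equation checked under that assignment. Compute the indicator of the assignment using NOT and AND. Compute the failure of the equation using XOR and NOT. Require the AND of these two results to be false. The constant false is available through the gate $gg=g$. Finally, give each gate three new consecutive unknowns, joined to the old ones by equalities.

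If the machine halts, every AND gate has a diagonal input that commutes with its other input. Its output is then a signed permutation matrix, as are the outputs of the other gates.

Conversely, a solution in an ultraproduct gives projective measurements that never lose. Lifting them gives synchronous strategies whose winning probabilities approach one, so the machine halts. ∎

### B. The relations

We use the standard encoding of a computation by local rules on a grid [18].

Fix a one-tape machine that starts at cell 0 of a blank tape, never moves left of that cell, and runs forever in stages. It is in a distinguished state, called *start*, exactly at the beginning of each stage. Its other states may *announce* equations. With the head at cell $x$ at time $y$, the available equations are a gate on $(g_x,g_{x+1},g_{x+2})$ and
$$h_y=g_x,\qquad h_y=h_{y+1}.$$
Here the $h_y$ are further unknowns.

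In stage $j$ the machine computes $\mathcal S_j$ and announces its gates. For an equality $g_x=g_{x'}$, it announces $h_y=g_x$ at cell $x$. It then announces $h_y=h_{y+1}$ at each step of a walk to $x'$, and $h_y=g_{x'}$ on arrival. Different equalities use disjoint time intervals. The announcements of stage $j$ are thus equivalent to $\mathcal S_j$.

Let $m_j$ be the time at which stage $j+1$ starts. By making the machine idle at the outset, we ensure that the head stays left of cell $m_j-2$ before time $m_j$.

A *symbol* records the content of a cell, together with the state if the head is there. Let $\lambda(s_-,s,s_+)$ be the rule giving the next symbol of a cell from its neighborhood. Let $s_0$ be the initial symbol of cell 0, and let $\square$ be the blank symbol.

The generators are unitaries $U,V$, involutions $G,H$, and projections $P,Q,D,\Theta,\Lambda,E_s$, with one $E_s$ for each symbol. A projection is written as $(1-\iota)/2$ for a generator $\iota$. We include the relation $\iota^2=1$ for each such generator and for $G,H$. Write
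$$Z^{x,y}=U^xV^yZV^{-y}U^{-x}.$$
The remaining relations are these.

1. $U$ commutes with $V,Q,\Lambda,H$. Also, $V$ commutes with $P,G$; $UV$ commutes with $D$; and $G$ commutes with $Q,D$.
2. $P,Q,D$ commute with one another, $PQ=PD=QD$, and $P-D=\Theta-\Theta^{-1,0}$.
3. $(1-E_{s_0})PQ=0$ and $(1-E_\square)(1-P)Q=0$. For every triple of symbols,
$$\big(1-E^{0,1}_{\lambda(s_-,s,s_+)}\big)E_{s_-}^{-1,0}E_sE_{s_+}^{1,0}\big(1-Q^{0,1}\big)=0.$$
4. $(1-\Lambda)Q=0$. If $s$ carries a state other than start, then $(1-\Lambda)E_s\Lambda^{0,1}=0$.
5. If the state in $s$ announces the equation $f(g_x,g_{x+1},g_{x+2},h_y,h_{y+1})=0$, then
$$f(G,G^{1,0},G^{2,0},H,H^{0,1})\,E_s\Lambda=0.$$

Relations 1 and 2 build a square grid, and relation 3 runs the machine on it. Relation 4 marks the last stage before the next grid line, and relation 5 enforces the announcements of that stage. We put $a=P$ and $b=PD$.

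To obtain zero diagonals, we add one more generator $t$. The basis $\mathcal G$ consists of $t$ and the products $st$, where $s$ runs over the old generators.

**Proof of Theorem 3** (Halting machines). Let $m=m_j$. Take a signed permutation solution $g_x,h_y$ of the announcements of stage $j$, with unused unknowns equal to 1. Work on the tensor product of its space with $\mathbb R^{\mathbb Z_m\times\mathbb Z_m}$.

Let $U,V$ be the coordinate shifts. We orient them so that, if $Z$ is multiplication by a function, then $Z^{x,y}$ is multiplication by $Z(\cdot+x,\cdot+y)$. For $0\le x,y<m$, define multiplication operators by
$$P=1_{x=0},\quad Q=1_{y=0},\quad D=1_{x=y},\quad\Theta=1_{x<y},\quad G=g_x,\quad H=h_y.$$
Let $E_s$ indicate that cell $x$ has symbol $s$ at time $y$. Let $\Lambda$ indicate that $y=0$ or that $y$ is later than the start of stage $j$.

All the relations hold by construction. The normalized traces of $a$ and $b$ are $1/m$ and $1/m^2$, so $\ell_m$ has trace zero. Finally, tensor with $\mathbb R^2$ and let $t$ exchange the two new coordinates. Every element of $\mathcal G$ now has zero diagonal, so $m$ is solvable. ∎

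**Proof of Theorem 3** (Converse). Suppose that $m=m_j$ is weakly solvable. We show that machine $j$ halts.

*The density of the grid.* Write $P_x=P^{x,0}$, $Q_y=Q^{0,y}$ and $D_x=D^{x,0}$. By the mean ergodic theorem, the averages of $P_1,\dots,P_l$ converge in $L^2(\tau)$ to an element $Z$ commuting with $U$. The relation $P-D=\Theta-\Theta^{-1,0}$ shows that the averages of the $D_x$ have the same limit.

Conjugating by powers of $V$ shows that $\tau(PD_x)$ does not depend on $x$. Therefore $\tau(PD)=\tau(PZ)=\tau(Z^2)$, and
$$0\ge\tau(1-2mP+m^2PD)=\tau\big((1-mZ)^2\big).$$
Hence $Z=1/m$. The projection $\Pi=PD$ has trace $1/m^2$, so it is nonzero.

*Periodicity.* Translating relation 2 shows that any two members of different families $P_x$, $Q_y$, $D_z$ commute, and that
$$P_xQ_y=P_xD_{x-y}=Q_yD_{x-y}.$$
In particular, $\Pi=QD=PD=PQ$ commutes with all three families. The cases $y=0$ and $y=x$ give $P_x\Pi=D_x\Pi=Q_x\Pi$. Call this projection $\Pi_x$.

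The $\Pi_x$ commute with one another, because $\Pi_x\Pi_y=P_xQ_y\Pi$. They satisfy $\Pi_0=\Pi$ and $\Pi_x\Pi_y\le\Pi_{x-y}$. At each point of their joint spectrum on the range of $\Pi$, the set $\{x:\Pi_x=1\}$ is therefore a subgroup of $\mathbb Z$. Since $Z\Pi=\Pi/m$, this subgroup almost surely has density $1/m$. Thus

$$P_x\Pi=Q_x\Pi=\begin{cases}\Pi&\text{if }m\text{ divides }x,\\0&\text{otherwise.}\end{cases} \tag{14}$$

*The computation.* Let $s(x,y)$ be the symbol of cell $x\bmod m$ at time $y$. Using (14) and the translates of relation 3, induction on $y$ gives
$$E_{s(x,y)}^{x,y}\Pi=\Pi\qquad(x\in\mathbb Z,\ 0\le y<m).$$
Relation 4 and (14) give $\Lambda^{0,m}\Pi=\Pi$. Applying relation 4 backward along the path of the head, we obtain $\Lambda^{0,y}\Pi=\Pi$ at every time of stage $j$ after its start.

By relation 5, every announcement of that stage holds for $g_x=G^{x,0}$ and $h_y=H^{0,y}$ after multiplication on the right by $\Pi$. In particular, $G^{x,0}\Pi=G^{x',0}\Pi$ for each equality of $\mathcal S_j$.

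Finally, $G^{x,0}=U^xGU^{-x}$ commutes with $Q$. It also equals $(UV)^xG(UV)^{-x}$, so it commutes with $D$, and hence with $\Pi$. The elements $G^{x,0}\Pi$ are therefore self-adjoint unitaries that solve $\mathcal S_j$ in the corner cut out by $\Pi$. By Lemma 5, machine $j$ halts. ∎

## IV. The outer bound with a quantum auxiliary system

The outer bound of [4] is (1) evaluated on states $\bigoplus_xp(x)\rho_x^T\otimes\rho_x^{BC}$. The dimension of $T$ is unrestricted, so Corollary 1 does not apply to it. A short direct argument settles this case. It is a further instance of the advantage of quantum auxiliary systems found in [8].

**Theorem 4.** *Let Bob receive $x\in\{\pm1\}$ without noise, and let Charlie receive $|x\sqrt p\rangle$. For all sufficiently small $p$, the outer bound with a quantum $T$ contains rate pairs that are not achievable.*

**Proof of Theorem 4.** Let $h$ be the binary entropy function. The uniform mixture of $|\pm\sqrt p\rangle$ has entropy $\gamma(p)=h(\lambda_0)$, where $\lambda_0=(1-e^{-2p})/2$. Put $q=\sqrt p$, take $X$ uniform, and let $T$ hold $|x\sqrt q\rangle$. As $p\to0$,
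$$I(X;B|T)=\log2-\gamma(q),\qquad I(T;C)=\gamma(p)+\gamma(q)-\gamma(p+q)=\big(\tfrac12+o(1)\big)\gamma(p).$$

Bob's states commute, so the capacity region is (1) with classical $T$ [4, Theorem 2]. At the same rate for Bob, Pinsker's inequality shows that $\mu=\mathbb E[X|T]$ satisfies $\mathbb E\mu^2\le2\gamma(q)$.

Given $T$, Charlie's qubit has determinant $(1-\mu^2)\lambda_0(1-\lambda_0)$, and its smaller eigenvalue is at least this number. By concavity of $h$, its entropy is at least $(1-\mu^2)(1-\lambda_0)\gamma(p)$. Hence
$$R_C\le(2\gamma(q)+\lambda_0)\gamma(p)=o(\gamma(p)).$$
For small $p$, this is below the rate allowed by the outer bound. ∎

## Appendix: Proof of Lemma 4

Decomposing a measure into well-behaved parts at a small cost in information is an idea found in the work of Austin [19] and Eldan [20]. Eldan's argument also uses Gaussian tilts. We need the sharp leading constant in (9), which we obtain from a differential inequality.

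### A. The decomposition

For a distribution $P$ with mean $\mu_P$ and covariance $K_P$, define
$$\Phi(P)=|\mu_P|^2+L^{-1}\operatorname{Tr}(1+K_P)^{-1}+LH(P).$$
Choose $U$ to maximize $\mathbb E\Phi(P_{X|U})$. A finite maximizer exists by continuity and Carathéodory's theorem. Comparison with a constant $U$ gives (7).

Fix one conditional distribution $P$, with mean $\mu$ and covariance $K$. Let $Q\ll P$. For small $s>0$ we can split $P=sQ+(1-s)P_s$, and this cannot increase the objective. Letting $s\to0$ gives
$$\Phi(Q)-\Phi(P)-\Phi'(P)(Q-P)\le0.$$
Put
$$\Delta=\mathbb E_Q(X-\mu)(X-\mu)^{\mathsf T}-K,\qquad R=(1+K)^{-1},\qquad R'=(1+K+\Delta)^{-1}.$$
The derivative of the covariance in the direction $Q-P$ is $\Delta$, and $K_Q\le K+\Delta$. Using $R'-R+R\Delta R=R\Delta R'\Delta R$, we obtain

$$|\mu_Q-\mu|^2+L^{-1}\|R'^{1/2}\Delta R\|_2^2\le L\,D(Q\|P). \tag{15}$$

The variational formula for relative entropy now gives (8):
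$$\log\mathbb E_Pe^{\langle h,X-\mu\rangle}=\max_Q\big[\langle h,\mu_Q-\mu\rangle-D(Q\|P)\big]\le L|h|^2/4.$$
In particular, $K\le L/2$. Also $\operatorname{Tr}(1+K+\Delta)\le5N$. Hölder's inequality and (15) therefore give

$$\|\Delta\|_1\le\|R'^{-1/2}\|_2\,\|R'^{1/2}\Delta R\|_2\,\|1+K\|\le4L^2\sqrt{N\,D(Q\|P)}. \tag{16}$$

### B. The overlap of two copies

Put $V=\Pi(X-\mu)$ and $K_\Pi=\Pi K\Pi$. Let $\varphi(t)=\log\mathbb Ee^{t\langle V,V'\rangle}$. Jensen's inequality, (8) and $|V|^2\le4N$ give $0\le\varphi(t)\le Lt^2N$. By convexity,

$$\varphi'(t)\le\varphi(2t)/t\le4LtN. \tag{17}$$

Fix $t>0$. From now on, give $(X,X')$ the density $e^{t\langle V,V'\rangle-\varphi(t)}$ with respect to $P^{\otimes2}$. Let
$$Y=t(V+V')+\sqrt t\,G,$$
where $G$ is an independent standard Gaussian vector.

Write $f_X(y)=e^{\langle y,V\rangle-t|V|^2/2}$ and $f=\mathbb E_Pf_X$. With respect to $P^{\otimes2}\otimes\mathcal N(0,t)$, the triple $(X,X',Y)$ has density $e^{-\varphi}f_Xf_{X'}$. Given $Y$, the two copies are thus independent, with common distribution $P_Y\propto Pf_X(Y)$.

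Let $m(Y)$ and $K_Y$ be the mean and covariance of $V$ under $P_Y$. Then $K_Y$ is the Jacobian of $m$, and
$$\varphi'=\mathbb E|m(Y)|^2,\qquad\varphi''=\operatorname{Var}\langle V,V'\rangle\ge\mathbb E\|K_Y\|_2^2.$$

Draw a third copy $X''$ from $P_Y$. Let $Q$ be its distribution given $(X,X')$, and put $\delta=D(Q\|P)$. We claim that

$$\mathbb E\delta\le3t\varphi'(t)\le12Lt^2N. \tag{18}$$

To see this, compare the distribution of $(X,X',X'',Y)$ with the measure
$$f_Xf_{X'}f_{X''}\cdot P^{\otimes3}\otimes\mathcal N(0,t).$$
The likelihood ratio is $e^{-\varphi}/f(Y)$, whose expectation is $e^{-2\varphi}\le1$. The relative entropy is therefore nonpositive. By the log-sum inequality, it remains so after $Y$ is integrated out.

After that integration, the comparison measure has density $\exp t(\langle V,V'\rangle+\langle V,V''\rangle+\langle V',V''\rangle)$ with respect to $P^{\otimes3}$. Each of the three overlaps has mean $\varphi'$. The relative entropy of the three copies from $P^{\otimes3}$ is thus at most $3t\varphi'$. The chain rule and (17) give (18).

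Now condition on $(X,X')$ and put $A=\mathbb E_GK_Y$. Then $0\le A\le\mathbb E_QVV^{\mathsf T}$. Expansion in Hermite polynomials shows that any smooth $F$ with bounded derivative satisfies
$$\mathbb E|F(G)|^2\le|\mathbb EF|^2+\tfrac12\mathbb E\|\nabla F\|_2^2+\tfrac12\|\mathbb E\nabla F\|_2^2.$$
Apply this to $F=m(Y)$. By (15), $|\mathbb E_GF|^2=|\mathbb E_QV|^2\le L\delta$. Averaging over $(X,X')$ gives

$$\varphi'\le L\,\mathbb E\delta+\frac t2\varphi''+\frac t2\mathbb E\|A\|_2^2. \tag{19}$$

It remains to bound $\|A\|_2$. Let $\Pi_1$ project onto the eigenvectors of $A$ with eigenvalues above $2L$, and let $k$ be its rank. Put $e_1=\mathbb E_Q|\Pi_1V|^2$, so that $2Lk\le e_1$.

Integrating (8) over $h=\Pi\Pi_1G'/\sqrt L$, with $G'$ a standard Gaussian vector, gives $\mathbb E_P\exp(|\Pi_1V|^2/2L)\le2^{k/2}$. By the variational formula, $e_1\le2L\delta+Lk$, and hence $e_1\le4L\delta$. Gaussian integration by parts and Bessel's inequality then give
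$$t\|\Pi_1A\|_2^2=\|\mathbb E_G\Pi_1m(Y)G^{\mathsf T}\|_2^2\le\mathbb E_G|\Pi_1m(Y)|^2\le e_1\le4L\delta.$$

The remaining part $A_0=(1-\Pi_1)A$ has norm at most $2L$. By (16),
$$\|A_0\|_2^2\le\operatorname{Tr}\big(A_0\mathbb E_QVV^{\mathsf T}\big)\le\tfrac12\|A_0\|_2^2+\tfrac12\|K_\Pi\|_2^2+8L^3\sqrt{N\delta}.$$
Substituting these two estimates and (18) into (19), we get
$$\varphi'\le\frac t2\varphi''+\frac t2\|K_\Pi\|_2^2+64L^4t^2N.$$
Equivalently,
$$\Big(\frac{\varphi'(t)}{t^2}\Big)'\ge-\frac{\|K_\Pi\|_2^2}{t^2}-\frac{128L^4N}{t}.$$
Integrate from $t$ to 1 and use $\varphi'(1)\le4LN$. This yields
$$\varphi'(t)\le t\|K_\Pi\|_2^2+t^2\big(4L+128L^4\log\tfrac1t\big)N.$$
A second integration, from 0, proves (9). ∎
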